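# Convex Registration on Transport Polytopes: Exact Gromov–Wasserstein Matching of Point Clouds in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching two point clouds from their distances or inner products is a nonconvex problem on a transport polytope. We study its relaxation to a transport problem between pairs of points with one semidefinite constraint. For $n$ samples of any bounded density on $\mathbb R^d$, the relaxation returns the true matching under any noise of size $o(n^{-2/d})$. For Gaussian clouds with $d\le\log n/\log\log n$, it attains the information-theoretic threshold up to an absolute constant. In high dimension, it is exact up to a squared noise level of order $\log d/\log n$, even for adversarial noise, and this is sharp up to a factor $\log\log n$. When $d\ge n^{\Omega(1)}$, it also approximates within a constant factor the Gromov–Wasserstein cost from a Gaussian cloud to every finite weighted space. The positive results follow from one criterion, valid for any kernel on any probability space, on the decay of an oscillatory integral operator.

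## 1 Introduction

Optimal transport compares two distributions on a common space. When each dataset comes in its own coordinates, only its internal geometry is meaningful. One then looks for a coupling that preserves distances or inner products. This is the Gromov–Wasserstein (GW) problem (Mémoli, 2011), a nonconvex quadratic program on the transport polytope that is NP-hard (Kravtsova, 2024; Soh, 2026).

Convex functions on this polytope are easy to minimize, for instance with the Mirror Sinkhorn algorithm of Ballu & Berthet (2023). They apply it to point cloud registration, through the surrogate $\|A\gamma-\gamma B\|_F^2$ of Grave et al. (2019). This leaves open whether the convex problem returns the right matching. For centered Gram matrices it need not, since the independent coupling has zero cost. We refer to Massoulié et al. (2026) for such surrogates on random graphs.

A stronger convex problem transports pairs of points. It goes back to relaxations of quadratic assignment (Zhao et al., 1998; Kezurer et al., 2015). Chen et al. (2024) formulated it for GW, observed that it is often exact, and asked whether the geometric structure of the costs makes GW tractable. The closest guarantees that we know are a spectral condition for quadratic assignment (Ling, 2024) and exactness of a different semidefinite program for isometric clouds (Dym & Lipman, 2017).

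The statistical limits are better understood. For Gaussian clouds with $d=o(\log n)$, the thresholds for exact and almost exact recovery are of order $n^{-2/d}$ and $n^{-1/d}$ (Kunisky & Niles-Weed, 2022; Wang et al., 2022). A spectral method reaches them up to a factor $d^3$ (Gong & Li, 2024). In high dimension, Niu et al. (2026) and Huang et al. (2026) give polynomial-time algorithms at constant noise. These guarantees concern random noise, and do not certify optimality for GW. For adversarial noise, Li (2025) treats matrices with independent entries, corrupted on a principal minor of size $o(n/\log^{20}n)$.

**Our contributions.** We analyze the relaxation on pairs for geometric data, where the $n^2$ matrix entries are functions of only $n$ random points.

- We give a **criterion for exactness** for samples from an arbitrary probability space (Theorem 3.1).
- In low dimension, we show that the relaxation is **statistically optimal**, with no asymmetry assumption on the distribution (Theorems 3.2 and 3.3).
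- In high dimension, we prove exactness under **adversarial noise**, and an **approximation guarantee** against arbitrary targets (Theorem 3.3).
- We prove a nearly matching **converse** (Theorem 3.4). In polylogarithmic dimension, it separates the relaxation from the algorithms for random noise cited above.

**Notations.** We write $\mathcal T(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$. Throughout, $\mu$ is uniform on $[n]$. For an $n\times n$ matrix $M$, $\|M\|$ is the spectral norm and $\|M_i\|^2=\frac1n\sum_kM_{ik}^2$ is the normalized squared norm of row $i$. For a kernel $f$ on a probability space, $\|f\|_{\rm op}$ is its norm as an operator on $L^2$, and $\|f\|_{2,\infty}$ is the supremum of the $L^2$ norms of its sections $f(x,\cdot)$ and $f(\cdot,y)$. "With high probability" (w.h.p.) refers to $n\to\infty$.

## 2 Problem and methods

### 2.1 Transport between pairs

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n'\times n'}$ be symmetric, and let $\nu$ be a positive probability vector on $[n']$. For $\Gamma\in\mathcal T(\mu\otimes\mu,\nu\otimes\nu)$, denote by $\Gamma_{ij,kl}$ the mass sent from $(i,k)$ to $(j,l)$, and set
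$$L_{A,B}(\Gamma)=\sum_{i,j,k,l}(A_{ik}-B_{jl})^2\,\Gamma_{ij,kl}.$$
Let $\mathcal S(\mu,\nu)$ be the set of such $\Gamma$ that are symmetric positive semidefinite as matrices with rows $(i,j)$ and columns $(k,l)$. It contains $\gamma\otimes\gamma=(\gamma_{ij}\gamma_{kl})$ for every $\gamma\in\mathcal T(\mu,\nu)$. Therefore
$$\mathrm{SDP}(A,B)=\min_{\Gamma\in\mathcal S(\mu,\nu)}L_{A,B}(\Gamma)\ \le\ \mathrm{GW}(A,B)=\min_{\gamma\in\mathcal T(\mu,\nu)}L_{A,B}(\gamma\otimes\gamma).\tag{1}$$

Write $\Gamma_{ij,kl}=\langle v_{ij},v_{kl}\rangle$. The marginal constraints force $\sum_jv_{ij}=\mu_iv_0$ and $\sum_iv_{ij}=\nu_jv_0$ for a unit vector $v_0$. The *plan* of $\Gamma$ is $\gamma_{ij}=\langle v_{ij},v_0\rangle$. It belongs to $\mathcal T(\mu,\nu)$, and
$$\sum_l\Gamma_{ij,kl}=\gamma_{ij}\mu_k,\qquad\sum_k\Gamma_{ij,kl}=\gamma_{ij}\nu_l.\tag{2}$$
So (1) is the semidefinite program of Chen et al. (2024).

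**Penalized form.** For $\nu=\mu$, the relaxation amounts to minimizing a convex Lipschitz function on a transport polytope, as in Ballu & Berthet (2023). Let $\mathcal K$ be the cone of positive semidefinite matrices with range in the span of $\mathcal T(\mu,\mu)$. Suppose that a coupling $\Gamma$ is at Frobenius distance $\theta$ from $\mathcal K$. Project it on $\mathcal K$, add $\theta$ to every entry, and normalize the mass. The result is in $\mathcal S(\mu,\mu)$, within $4n^4\theta$ of $\Gamma$ in $\ell_1$. Hence $L_{A,B}+\lambda\,\mathrm{dist}(\cdot,\mathcal K)$ has the same minimizers as the relaxation once $\lambda>4n^4\max(A_{ik}-B_{jl})^2$.

### 2.2 Rigidity

In registration, $\nu=\mu$ and $B$ is a relabeled copy of $A+E$, for a symmetric noise matrix $E$. Since (1) is equivariant under relabeling, we take the true matching to be the identity. Let $\Gamma^\star=(I/n)\otimes(I/n)$ be the corresponding coupling of pairs, with $\Gamma^\star_{ii,kk}=n^{-2}$.

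The relaxation is *exact* if $\Gamma^\star$ is its only minimizer. It then recovers the matching and certifies that it solves GW. The misplaced mass in row $i$ is
$$e_i=e_i(\Gamma)=\sum_{j\ne i}\gamma_{ij}\le1/n .$$
By (2), all the $e_i$ vanish only at $\Gamma^\star$.

Given margins $\Delta\in\mathbb R_+^n$, we say that $A$ is *$\Delta$-rigid* if
$$L_{A,A}(\Gamma)\ge\frac1{84}\sum_i\Delta_i^2\,e_i(\Gamma)\qquad\text{for all }\Gamma\in\mathcal S(\mu,\mu).$$
This property involves $A$ alone, so its consequences hold for all noise matrices at once.

**Proposition 2.1.** *Let $A$ be $\Delta$-rigid.*

*(a) If $\Delta_i>0$ and $\|E_i\|\le\Delta_i/40$ for all $i$, the relaxation for $B=A+E$ is exact.*

*(b) If $t>0$ and $\max_i\|E_i\|\le t/40$, every minimizer satisfies $\sum_ie_i\le\frac2n\#\{i:\Delta_i<t\}$.*

*(c) If $\min_i\Delta_i>0$, then for every $(B,\nu)$ and every $\Gamma\in\mathcal S(\mu,\nu)$ with plan $\gamma$,*
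$$L_{A,B}(\gamma\otimes\gamma)\le\Big(1+\frac{52\max_i\|A_i\|}{\min_i\Delta_i}\Big)^2L_{A,B}(\Gamma).$$

## 3 Theoretical guarantees

Let $x_1,\dots,x_n$ be independent samples from a probability space $(\mathcal X,P)$, and let $K$ be a symmetric real kernel. We set $A_{ik}=K(x_i,x_k)$ for $i\ne k$, and $A_{ii}=0$. The rigidity statements hold for any other choice of diagonal. All proofs are in the Appendix.

### 3.1 General kernels

Let $\delta_{ij}$ be the $\lceil n/2\rceil$-th largest of the numbers $|A_{ik}-A_{jk}|$, $k\notin\{i,j\}$. This is a median distance between rows $i$ and $j$. For a frequency $\omega>0$, set
$$\Delta_i=\min\Big\{\frac1\omega,\ \min_{j\neq i}\delta_{ij}\Big\}.\tag{3}$$

**Theorem 3.1.** *For every $\alpha\in(0,1/2]$ there are $\varepsilon\in(0,1/9]$ and $n_0$ with the following property. Let $n\ge n_0$, and suppose that $\omega>0$ and $\mathcal G\subset\mathcal X$ satisfy two conditions.*

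*(A) There is a measurable family of complex kernels $f_\xi$, $\xi\in[\omega,2\omega]$, vanishing outside $\mathcal G^2$, with*
$$|f_\xi-e^{\mathrm i\xi K}|\le\varepsilon\ \text{ on }\mathcal G^2,\qquad\|f_\xi\|_{\rm op}\le n^{-1/2-\alpha}.$$

*(B) For all $y\in\mathcal G$ and $t\in\mathbb R$, $\ P\{x:|K(x,y)-t|\le1/(\varepsilon\omega)\}\le\varepsilon$.*

*Then, outside an event of probability at most $nP(\mathcal G^c)+1/n$, the matrix $A$ is $\Delta$-rigid provided that $\Delta_i=1/\omega$ for at least $3n/4$ indices.*

Thus, below the resolution $1/\omega$, each row may be perturbed by a fixed fraction of its distance to the nearest other row.

### 3.2 Fixed dimension

For Euclidean kernels, condition (A) follows from Plancherel's theorem. Let $\varrho_i=\min_{j\ne i}|x_i-x_j|$.

**Theorem 3.2.** *Let $P$ have a bounded density on $\mathbb R^d$, let $K(x,y)$ be $\langle x,y\rangle$ or $|x-y|^2$, and let $a\in(0,1]$. There is $c>0$ such that, w.h.p., the following holds simultaneously for all $E$ with $\max_i\|E_i\|\le n^{-(1+a)/d}$.*

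*(a) Every minimizer misplaces a total mass $o(1)$.*

*(b) If also $\|E_i\|\le c\varrho_i$ for all $i$, the relaxation is exact.*

*In particular, it is exact w.h.p. when $\max_i\|E_i\|=o(n^{-2/d})$.*

No method can avoid the scale $\varrho_i$, because a displacement of that size can merge two points. The theorem covers rotation-invariant laws, for which every rotation is an approximate symmetry of the sample.

### 3.3 Gaussian clouds in every dimension

In the Wasserstein–Procrustes model, $x_i$ and $z_i$ are independent $N(0,I_d)$ vectors, $O$ is an unknown orthogonal matrix, and
$$y_i=O\big(\sqrt{1-\sigma^2}\,x_i+\sigma z_i\big),\qquad A_{ik}=\frac{\langle x_i,x_k\rangle}{\sqrt d},\qquad B_{ik}=\frac{\langle y_i,y_k\rangle}{\sqrt d}\qquad(i\ne k),\tag{4}$$
with zero diagonals. Define
$$\sigma_\star=\begin{cases}\min\big\{n^{-2/d},\ n^{-3/(2d)}/\sqrt{\log n}\big\}&\text{if }d\le100\log n,\\[1mm]\min\big\{1,\ \sqrt{\log(d/\log n)/\log n}\,\big\}&\text{if }d>100\log n.\end{cases}$$

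**Theorem 3.3.** *There is an absolute constant $c>0$ such that the following holds uniformly in $d\ge1$.*

*(a) If $t\in(0,1]$ and $\sigma\le ct\sigma_\star$, the relaxation is exact in model (4) with probability at least $1-t^d-o(1)$.*

*(b) If $d>100\log n$, then w.h.p. it is exact simultaneously for all $B=A+E$ with $\max_i\|E_i\|\le c\sigma_\star$.*

*(c) If $d>100\log n$, then w.h.p., simultaneously for all finite $(B,\nu)$, the plan $\gamma$ of any minimizer satisfies*
$$\mathrm{GW}(A,B)\le L_{A,B}(\gamma\otimes\gamma)\le(c\sigma_\star)^{-2}\,\mathrm{SDP}(A,B).$$

For $d\le\log n/\log\log n$ we have $\sigma_\star=n^{-2/d}$, which is the information-theoretic threshold (Wang et al., 2022). For $\log^2n\le d\le n$ we have $\sigma_\star^2\asymp\log d/\log n$. For $d\ge n^{a}$ with fixed $a>0$, both the noise level in (b) and the ratio in (c) are constants.

### 3.4 Failure above the threshold

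**Theorem 3.4.** *Suppose that $d\ge\log^8n$ and*
$$s_n=\frac{\log d}{\log n}\,\log\log n\to0.$$
*In model (4), for any $\sigma\in[0,1]$, we have $\mathrm{SDP}(A,B)=O_{\mathbb P}(s_n)$. If $\sigma^2/s_n\to\infty$, then w.h.p. the plan of every minimizer puts mass $o(1)$ on the true matching.*

The relaxation therefore passes from exact recovery to vanishing overlap within a factor of about $\log\log n$ in $\sigma^2$.

## 4 Concluding remarks

One convex program on a transport polytope, with no parameter to tune, registers point clouds in every dimension. Its noise threshold is now known up to a constant for $d\le\log n/\log\log n$, and up to a factor $\log\log n$ in $\sigma^2$ for $d\ge\log^8n$. We have no matching converse between these ranges.

Our results are asymptotic and the constants are not optimized. The program has $n^4$ variables, and it would be useful to have a Sinkhorn-type solver that never stores them. It would also be interesting to verify condition (A) for geodesic distances on manifolds.

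# Appendix

## A Main proofs

Throughout, $n$ is sufficiently large.

### A.1 Rigidity

**Proof of Proposition 2.1.** Let $\Gamma\in\mathcal S(\mu,\mu)$, let $M$ be symmetric, and let $\sum'$ run over $(i,k)\ne(j,l)$. By (2), the terms of $\sum'\Gamma_{ij,kl}M_{ik}^2$ with $i\ne j$ add up to $\sum_i\|M_i\|^2e_i$. So do the terms with $k\ne l$. Row $i$ and column $i$ of $\gamma$ have the same off-diagonal mass, so the same is true with $M_{jl}$. Hence
$$\max\Big\{{\sum}'\,\Gamma_{ij,kl}M_{ik}^2,\ {\sum}'\,\Gamma_{ij,kl}M_{jl}^2\Big\}\le2\sum_i\|M_i\|^2e_i.\tag{5}$$

The marginal constraints give $L_{A,B}(\Gamma^\star)=\sum\Gamma_{ij,kl}E_{jl}^2$. Also $(A_{ik}-B_{jl})^2\ge\frac12(A_{ik}-A_{jl})^2-E_{jl}^2$. Therefore
$$L_{A,B}(\Gamma)-L_{A,B}(\Gamma^\star)={\sum}'\,\Gamma_{ij,kl}\big[(A_{ik}-B_{jl})^2-E_{jl}^2\big]\ge\sum_i\Big(\frac{\Delta_i^2}{168}-4\|E_i\|^2\Big)e_i.$$
This proves (a). In (b), the coefficient of $e_i$ is at least $t^2/400$ if $\Delta_i\ge t$, and at least $-t^2/400$ otherwise. A minimizer thus has $\sum_{\Delta_i\ge t}e_i\le\sum_{\Delta_i<t}e_i$, and (b) follows from $e_i\le1/n$.

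For (c) we glue couplings, as Tran et al. (2025) do for relaxations of GW. For $\Gamma,\Gam\!ma'$ replaced by any two elements $\Gamma,\Gamma'$ of $\mathcal S(\mu,\nu)$, set
$$(\Gamma*\Gamma')_{ii',kk'}=\sum_{j,l}\frac{\Gamma_{ij,kl}\,\Gamma'_{i'j,k'l}}{\nu_j\nu_l}.$$
This is the Gram matrix of the vectors $\sum_jv_{ij}\otimes v'_{i'j}/\nu_j$. It belongs to $\mathcal S(\mu,\mu)$, and its plan is $\sum_j\gamma_{ij}\gamma'_{i'j}/\nu_j$. The summands define a joint law of three pairs. So the square roots of $L_{A,B}(\Gamma)$, $L_{A,B}(\Gamma')$ and $L_{A,A}(\Gamma*\Gamma')$ satisfy the triangle inequalities.

Write $L=L_{A,B}(\Gamma)$. Then $L_{A,A}(\Gamma*\Gamma)\le4L$, and rigidity gives $\sum_ie_i(\Gamma*\Gamma)\le336L/\min_i\Delta_i^2$. The coupling $\Gamma*(\gamma\otimes\gamma)$ has the same plan as $\Gamma*\Gamma$. By (5), its cost $L_{A,A}$ is at most $8\max_i\|A_i\|^2\cdot336L/\min_i\Delta_i^2$. One more triangle inequality proves (c), since $8\cdot336\le52^2$. ∎

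### A.2 Two lemmas on walks

A *walk* is a sequence $u_0,\dots,u_T$ in $[n]$ whose consecutive terms are distinct. Its *shape* is its class under relabeling, and $v$ denotes its number of distinct vertices. Step $t$ goes from $u_{t-1}$ to $u_t$. It is *opening* if $u_t$ has not appeared before, and *closing* if $u_{t-1}$ never appears again. There are $v-1$ steps of each kind. An undirected edge is *single* if it is traversed exactly once.

The first lemma is a transfer-operator bound in the spirit of Mingo & Speicher (2012).

**Lemma A.1.** *For bounded kernels $f_1,\dots,f_T$, we have $|\mathbb E\prod_tf_t(x_{u_{t-1}},x_{u_t})|\le\prod_tb_t$. Here $b_t=\|f_t\|_{\rm op}$ if step $t$ is both opening and closing, $b_t=\|f_t\|_{2,\infty}$ if it is exactly one of the two, and $b_t=\|f_t\|_\infty$ otherwise.*

**Proof.** Let $V_t=\{u_0,\dots,u_t\}\cap\{u_t,\dots,u_T\}$. Let $F_t$ be the conditional expectation of the product of the first $t$ factors given $(x_u)_{u\in V_t}$. Then $F_0=1$. One obtains $F_t$ by multiplying $F_{t-1}$ by $f_t$, and integrating out $x_{u_{t-1}}$ if the step is closing. If the step is opening, $F_{t-1}$ does not depend on $x_{u_t}$.

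In each of the four cases $\|F_t\|_2\le b_t\|F_{t-1}\|_2$. For a step that is only closing, this is Cauchy–Schwarz. A step of both kinds applies the integral operator in one variable. ∎

The second lemma refines the encoding of Füredi & Komlós (1981) so as to allow single edges.

**Lemma A.2.** *One can attach to each shape with $T$ steps two integers $h,D\ge0$, with $2(v-1)-T=2h-D$, such that the following holds.*

*(i) At most $4^T(h+1)^T(T+1)^{h+2D}$ shapes receive a given pair $(h,D)$.*

*(ii) If $D\le4h$, there are at least $(h+D)/210$ disjoint single edges, no two of which are joined by an edge of the walk.*

**Proof.** Fix a maximal matching among the single edges. Let $U$ be its vertex set and $h=|U|$, and define $D$ by the stated identity. Every single edge meets $U$.

The opening steps form a spanning tree. Call the second traversal of a tree edge a *return*, and call a step *irregular* if it is neither opening nor a return. A tree edge is *pending* while it has been traversed exactly once. If $q$ edges are pending at the end, there are $T-2(v-1)+q=D-2h+q$ irregular steps.

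Let $a_u$ count the opening steps that leave $u$. Let $r_u^+,r_u^-$ count the returns, and $o_u^+,o_u^-$ the irregular steps, that enter and leave $u$ respectively. Comparing departures with visits gives $a_u+r_u^-+o_u^-\le1+r_u^++o_u^+$. So the number of edges finally pending at $u$ is at most
$$1+a_u-r_u^+-r_u^-\le2+o_u^+-o_u^--2r_u^-.$$
The sum of these bounds over $U$ is at least $q$. Since $q=\sum_uo_u^+-D+2h$, we obtain
$$\sum_{u\notin U}o_u^++\sum_{u\in U}(o_u^-+2r_u^-)\le D.\tag{6}$$
In particular $D\ge0$.

(i) Call a return *ambiguous* if it leaves a vertex with at least two pending edges. At most $o_u^+$ ambiguous returns leave $u$. Indeed, at most one edge is pending at $u$ on the first visit. From one visit to the next, this number rises by at most one, and only if the arrival is irregular. It falls if the departure is a return.

Label the vertices in order of appearance. The shape is determined by:

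- the set $U$, with at most $(T+1)^h$ choices;
- the type of each step (opening, return, irregular into $U$, other irregular), with $4^T$ choices;
- the targets of the irregular steps into $U$, with at most $(h+1)^T$ choices;
- the targets of the other irregular steps, of the returns leaving a vertex of $U$, and of the remaining ambiguous returns.

By (6), the last list has at most $2D$ entries.

(ii) Assume $h>0$, since otherwise $D=0$. At most $h$ tree edges have both ends in $U$. By (6), so do at most $D$ other edges. Apply Turán's theorem to the graph on the $h/2$ matching edges in which two are adjacent when an edge of the walk joins them. It has an independent set of size at least
$$\frac{(h/2)^2}{h/2+2(h+D)}\ge\frac h{42}\ge\frac{h+D}{210}.\qquad∎$$

### A.3 General kernels

Let $\xi$ be uniform on $[\omega,2\omega]$. Define an $n^2\times n^2$ matrix by
$$\mathcal M_{ij,kl}=\mathbb E_\xi\,f_\xi(x_i,x_k)\overline{f_\xi(x_j,x_l)}$$
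if $i,j,k,l$ are distinct, and by $0$ otherwise. It is an oscillating version of the affinity matrix of Leordeanu & Hebert (2005). When the four points are in $\mathcal G$ and the indices are distinct,
$$\big|\mathcal M_{ij,kl}-\mathbb E_\xi e^{\mathrm i\xi(A_{ik}-A_{jl})}\big|\le3\varepsilon.\tag{7}$$

**Lemma A.3.** *If $\varepsilon$ is small enough in terms of $\alpha$, then $\|\mathcal M\|\le n/100$ with probability at least $1-1/n$.*

**Proof.** Take an even $p\in[\log n,\log n+2]$ and expand $\mathbb E\operatorname{tr}(\mathcal M\mathcal M^*)^{p/2}$. A term is indexed by pairs $(i_t,j_t)_{0\le t\le p}$, with $(i_p,j_p)=(i_0,j_0)$ and with $i_{t-1},j_{t-1},i_t,j_t$ distinct. Associate with it the walk $(i_0,\dots,i_p,j_0,\dots,j_p)$, which has $T=2p+1$ steps.

Let $2^Tw$ be the modulus of the expectation of this term. It depends only on the shape. Put $\eta=n^{-1/2-\alpha}$, and take $h,D$ from Lemma A.2. We bound $w$ in three ways.

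*First bound.* Fix the $p$ frequencies, one for each factor. The term becomes a product of kernels along the walk. The middle step carries the constant kernel $1$. Every other kernel is bounded by $2$ and has operator norm at most $\eta$. At least $2(v-1)-T$ steps are both opening and closing, so Lemma A.1 gives
$$w\le\eta^{(2h-D-1)_+}.\tag{8}$$

*Second bound.* Suppose $D\le4h$. Condition on the frequencies, and on all points except the endpoints of the edges given by Lemma A.2(ii). The expectation factorizes over these edges. Each factor has the form $\mathbb E\,\phi(x)f(x,y)\psi(y)$, where $\phi$ and $\psi$ are products of the remaining kernels. Hence
$$w\le\eta^{(h+D)/210-1}\qquad\text{if }D\le4h.\tag{9}$$

*Third bound.* We have $|\mathbb E_\xi e^{\mathrm i\xi z}|\le\min\{1,2/(\omega|z|)\}$. By (7) and (B), the integral of $|\mathcal M_{ij,kl}|$ over any one of its four points is at most $\varepsilon+2\varepsilon+3\varepsilon$. Reveal the points of $(i_t,j_t)$ for $t=0,1,\dots,p$. At least $(v-2)/2$ of the times $t\geq1$ reveal a new point, and $v-2\ge(T-D-2)/2$. Therefore
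$$w\le(6\varepsilon)^{(T-D-2)/4}.\tag{10}$$

*Combination.* Let $\theta=\alpha/(1+2\alpha)$, so that $\eta^{1-2\theta}=n^{-1/2}$ and $\eta^\theta=n^{-\alpha/2}$. Since $v=T/2+1+(2h-D)/2$, bound (8) gives
$$n^vw^{1-2\theta}\le n^{T/2+3/2-(D-2h)_+/2}.$$
If $D>4h$, then $(D-2h)/2\ge(h+D)/5$, and we use $w^\theta\le1$. Otherwise we bound $w^\theta$ by (9). We bound the last factor $w^\theta$ by (10). With $c=\alpha/420$ and $\zeta=(6\varepsilon)^{\theta/4}$, both cases give
$$n^vw\le n^{T/2+2-c(h+D)}\,\zeta^{T-D-2}.$$

A shape accounts for at most $n^v$ terms. As $T\le3\log n$, we have $(h+1)^T\le(6/c)^Te^{chT/6}\le(6/c)^Tn^{ch/2}$. Lemma A.2(i) now yields
$$\mathbb E\|\mathcal M\|^p\le\frac{n^{p+5/2}}{\zeta^2}\Big(\frac{48\zeta}c\Big)^T\sum_{h,D\ge0}\Big(\frac{T+1}{n^{c/2}}\Big)^h\Big(\frac{(T+1)^2}{\zeta n^c}\Big)^D.$$
The sum is at most $2$ for large $n$. Choose $\varepsilon$ so that $100(48\zeta/c)^2\le e^{-4}$. Markov's inequality then bounds the failure probability by $2\zeta^{-2}n^{-3/2}\le1/n$. ∎

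**Proof of Theorem 3.1.** Assume that all points lie in $\mathcal G$, that $\|\mathcal M\|\le n/100$, and that $\mathcal I=\{i:\Delta_i=1/\omega\}$ has size at least $3n/4$. Fix $\Gamma\in\mathcal S(\mu,\mu)$, and write
$$L=L_{A,A}(\Gamma),\qquad e_{\mathcal I}=\sum_{i\in\mathcal I}e_i,\qquad s_i=\sum_{j\ne i}\ \sum_{k\in\mathcal I}\ \sum_{l\ne k}\Gamma_{ij,kl}.$$

Consider the principal block of $\Gamma$ indexed by $\{(i,j):i\in\mathcal I,\ j\ne i\}$. It is positive semidefinite and has total mass $\sum_{i\in\mathcal I}s_i$. By (2), its trace is at most $e_{\mathcal I}/n$, so its pairing with $\mathcal M$ has modulus at most $e_{\mathcal I}/100$. By (2) again, its entries with a repeated index have total mass at most $4e_{\mathcal I}/n$. On the other entries, (7) gives
$$\operatorname{Re}\mathcal M_{ij,kl}\ge\tfrac23-2\omega^2(A_{ik}-A_{jl})^2.$$
It follows that
$$\sum_{i\in\mathcal I}s_i\le3\omega^2L+\frac{e_{\mathcal I}}{20}.\tag{11}$$

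For $j\ne i$, at least $n/4$ indices $k\in\mathcal I$ satisfy $|A_{ik}-A_{jk}|\ge\Delta_i$. Also $\Gamma_{ij,kk}=\gamma_{ij}/n-\sum_{l\ne k}\Gamma_{ij,kl}$. For every $i$, this gives
$$\sum_{j\ne i}\sum_k(A_{ik}-A_{jk})^2\,\Gamma_{ij,kk}\ge\Delta_i^2\Big(\frac{e_i}4-s_i\Big).\tag{12}$$

Summing (12) over $\mathcal I$ and using (11), we find $e_{\mathcal I}\le20\omega^2L$. Now sum (12) over all $i$, and use $\sum_is_i\le e_{\mathcal I}$ and $\Delta_i\le1/\omega$:
$$\frac14\sum_i\Delta_i^2e_i\le L+\frac{e_{\mathcal I}}{\omega^2}\le21L.\qquad∎$$

### A.4 Fixed dimension

**Proof of Theorem 3.2.** Let the density be bounded by $M$. Plancherel's theorem gives
$$\|e^{\mathrm i\xi\langle x,y\rangle}\|_{\rm op}\le M(2\pi/|\xi|)^{d/2}.\tag{13}$$
The kernel $e^{\mathrm i\xi|x-y|^2}$ equals $e^{-2\mathrm i\xi\langle x,y\rangle}$ times unimodular functions of $x$ and of $y$, so it satisfies the same bound.

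Take $\omega=n^{(1+a)/d}/40$, $\alpha=a/4$, and $\mathcal G=\{|y|\ge R/\omega\}$ with $R$ a large constant. Then (A) holds with $f_\xi=1_{\mathcal G^2}e^{\mathrm i\xi K}$, and $nP(\mathcal G^c)=O(n^{-a})$.

Let $q(t)$ be the supremum of the $P$-measures of the slabs $\{|\langle x,\theta\rangle-b|\le t\}$ with $|\theta|=1$ and of the shells $\{\big||x-y|^2-b\big|\le t\}$. A shell meets any line in length at most $2\sqrt{2t}$. Tightness of $P$ and the density bound thus give $q(t)\to0$ as $t\to0$. Hence (B) holds for $R$ large enough.

Choose $c_0>0$ with $q(c_0)\le1/4$. The function $K(x_i,\cdot)-K(x_j,\cdot)$ is affine, with slope at least $|x_i-x_j|$. By Hoeffding's inequality, w.h.p. $\delta_{ij}\ge c_0|x_i-x_j|$ for all $i\ne j$.

The expected fraction of indices with $c_0\varrho_i<1/\omega$ is $O(n\omega^{-d})=o(1)$. So w.h.p. $A$ is $\Delta$-rigid with $\Delta_i\ge\min\{1/\omega,c_0\varrho_i\}$. Proposition 2.1 gives (a), and (b) with $c=c_0/40$. The last claim follows from $\mathbb P(\min_i\varrho_i\le t)=O(n^2t^d)$. ∎

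### A.5 Gaussian clouds

**Proof of Theorem 3.3.** Take $\alpha=1/4$, the corresponding $\varepsilon$, and a large absolute constant $C$. Bounding the Gaussian density by its maximum gives, for any $y$,
$$\mathbb P(|x-y|\le r\sqrt d)\le(\sqrt e\,r)^d.\tag{14}$$
As $K(x,y)\sim N(0,|y|^2/d)$, condition (B) holds whenever $|y|\ge\sqrt d/(\varepsilon^2\omega)$ on $\mathcal G$. By Hoeffding's inequality, w.h.p. $\delta_{ij}\ge|x_i-x_j|/(4\sqrt d)$ for all $i\ne j$.

*The case $d\le100\log n$.* Take $\omega=C\sqrt d\,n^{3/(2d)}$ and $\mathcal G=\{|y|\ge\sqrt d/(\varepsilon^2\omega)\}$. By (13), $\|e^{\mathrm i\xi K}\|_{\rm op}\le(\sqrt d/\omega)^{d/2}\le n^{-3/4}$, which gives (A). By (14), both $nP(\mathcal G^c)$ and the expected fraction of indices with $\varrho_i<4\sqrt d/\omega$ are at most $n^{-1/2}$.

*The case $d>100\log n$.* Take $\omega=C/\sigma_\star$ and $\mathcal G=\{|y|\ge\sqrt d/2\}$. By (14), $nP(\mathcal G^c)=o(1)$ and w.h.p. all $\varrho_i\ge\sqrt d/2$. So all $\Delta_i$ equal $1/\omega$. To obtain (A), we remove the low-degree part of the oscillation. Let
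$$m=\Big\lceil\frac{8\log n}{\log(d/\log n)}\Big\rceil\le\min\{2\log n,\ 9\sigma_\star^{-2}\}.$$

Let $h_\ell$ be the orthonormal Hermite polynomials. For a polynomial $g$ of degree at most $m$, Gaussian hypercontractivity gives $\|g\|_4\le3^{m/2}\|g\|_2$. Hence $\|g\|_2\le3^m\|g\|_1$ by Hölder's inequality. By Hahn–Banach, there are functions $\phi_0,\dots,\phi_m$, bounded by $3^m$, with $\mathbb E\,\phi_\ell h_{\ell'}=1_{\ell=\ell'}$ for $\ell,\ell'\le m$.

The Hermite coefficients $c_\ell(\lambda)$ of $t\mapsto e^{\mathrm i\lambda t}$ satisfy $|c_\ell(\lambda)|^2=e^{-\lambda^2}\lambda^{2\ell}/\ell!\le2^\ell e^{-\lambda^2/2}$. The function
$$F_\lambda(t)=e^{\mathrm i\lambda t}-\sum_{\ell\le m}c_\ell(\lambda)\phi_\ell(t)$$
is orthogonal to polynomials of degree at most $m$. For $\lambda\ge\omega/2\ge C\sqrt m/6$, it differs from $e^{\mathrm i\lambda t}$ by at most $(m+1)(3\sqrt2)^me^{-\lambda^2/4}\le\varepsilon$.

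Write $\hat y=y/|y|$, and set
$$\tilde f(x,y)=1_{\mathcal G}(y)\,F_{\xi|y|/\sqrt d}(\langle x,\hat y\rangle),\qquad f_\xi(x,y)=1_{\mathcal G}(x)\tilde f(x,y).$$
Since $\mathbb E_xh_\ell(\langle x,\hat y\rangle)h_{\ell'}(\langle x,\hat y'\rangle)=1_{\ell=\ell'}\langle\hat y,\hat y'\rangle^\ell$, the kernel of $\tilde f^*\tilde f$ is bounded by $4|\langle\hat y,\hat y'\rangle|^m$. Its Hilbert–Schmidt norm gives
$$\|f_\xi\|_{\rm op}^4\le16\,\mathbb E\langle\hat y,\hat y'\rangle^{2m}\le16(m/d)^m\le16(\log n/d)^{m/2}\le16n^{-4}\le n^{-3}.$$
This proves (A).

*Conclusion.* In both cases, w.h.p. $A$ is $\Delta$-rigid with $\Delta_i\ge\min\{1/\omega,\varrho_i/(4\sqrt d)\}$. When $d>100\log n$, we also have $\max_i\|A_i\|\le2$ w.h.p. Parts (b) and (c) then follow from Proposition 2.1.

For (a), let $\chi_i^2=|x_i|^2+|z_i|^2$ and $E=B-A$. Given $(x_i,z_i)$, the entries $E_{ik}$ with $k\ne i$ are independent $N(0,\sigma^2\chi_i^2/d)$. So w.h.p., for all $i$,
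$$\|E_i\|^2\le2\sigma^2\chi_i^2/d,\qquad\chi_i^2=O(d+\log n).$$
By the definition of $\sigma_\star$, this gives $\|E_i\|\le1/(40\omega)$ for $c$ small.

It remains to have $|x_i-x_j|\ge160\sqrt2\,\sigma\chi_i$ for all $i\ne j$. By (14) and $\mathbb E\chi_i^d\le(4d)^{d/2}$, this fails with probability at most $n^2(C'\sigma)^d$, with $C'$ absolute. Since $\sigma_\star\le2n^{-2/d}$, that is at most $t^d$ for $c$ small. ∎

### A.6 Failure above the threshold

We build a feasible point from a Markov kernel on inner products and correct it, in the spirit of pseudo-calibration (Barak et al., 2016).

**Proof of Theorem 3.4.** Put
$$\Lambda=\log n,\qquad m=\Big\lfloor\frac{\log n}{8\log d}\Big\rfloor,\qquad s=\frac{30\log\Lambda}m,\qquad\tau=e^{-s},\qquad\theta=\Lambda^{-2}.$$
Then $s\asymp s_n$, $s\ge1/\Lambda$, and $\tau^m=\Lambda^{-30}$. Let $u_i=x_i/|x_i|$ and $t_{ik}=\langle u_i,u_k\rangle$. A prime denotes the same object built from the $y_i$. Let $J$ be the all-ones matrix and $H=I-J/n$. In this proof $\otimes$ is the Kronecker product, $(M\otimes M')_{ij,kl}=M_{ik}M'_{jl}$.

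*Spherical harmonics.* Let $g_\ell$ be the orthonormal polynomials for the law of $t_{12}$, so that $g_1(t)=\sqrt d\,t$. Let $\phi_\ell(u)\in\mathbb R^{N_\ell}$ list an orthonormal basis of spherical harmonics of degree $\ell$. We have $\ell\le N_\ell\le d^\ell$, and so $\sum_{\ell\le m}N_\ell\le2n^{1/8}$. We use three classical facts.

- The addition formula states that $g_\ell(\langle u,u'\rangle)=N_\ell^{-1/2}\langle\phi_\ell(u),\phi_\ell(u')\rangle$ and $|\phi_\ell(u)|^2=N_\ell$.
- Laplace's formula states that $g_\ell(t)/\sqrt{N_\ell}=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^\ell$, where $\zeta$ is a coordinate of a uniform point of $S^{d-2}$. For $\ell\ge1$, it implies $|g_\ell(t)|/\sqrt{N_\ell}\le|t|+(d-1)^{-1/2}$.
- The kernel $\sum_\ell\tau^\ell g_\ell(a)g_\ell(b)$ is nonnegative, since it represents the Poisson integral on zonal functions.

*Truncation.* Let $\chi(a)$ be the indicator of $\sum_\ell\tau^{\ell/2}g_\ell(a)^2\le n\Lambda^2$. By Markov's inequality, $\mathbb E(1-\chi)\le1/n$. Define
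$$\kappa(a,b)=\chi(a)\chi(b)\sum_{\ell\ge0}\tau^\ell g_\ell(a)g_\ell(b),\qquad p(b)=\mathbb E_a\kappa(a,b).$$
Splitting the sum at $m$ gives $0\le\kappa\le2n^{1/8}+\tau^{m/2}n\Lambda^2\le n\Lambda^{-10}$. Also $0\le p\le1$ and $\mathbb Ep\ge1-2/n$.

*Centering.* We use the centering of Székely & Rizzo (2014). Let $G$ be symmetric with zero diagonal. Let $r_i$ be its off-diagonal row means and $\bar r$ their average. Set
$$w_i=\frac{(n-1)r_i-n\bar r/2}{n-2},\qquad(\mathcal CG)_{ik}=(G_{ik}-w_i-w_k)1_{i\ne k}.$$
Then $\mathcal CG$ has zero row sums, so $\mathcal CG=H(G+2\operatorname{Diag}w)H$. In particular $\|\mathcal CG\|\le2\|G\|$. If all $r_i$ are within $\epsilon$ of a number $b$, then all $w_i$ are within $2\epsilon$ of $b/2$.

*The candidate.* Let $G_\ell=\big((\chi g_\ell)(t_{ik})1_{i\ne k}\big)$ and $M_\ell=\mathcal CG_\ell$. Let
$$Q_\ell=\frac1nH\big(\langle\phi_\ell(u_i),\phi_\ell(u_k)\rangle\big)_{i,k}H,\qquad Q=\sum_{\ell=1}^mQ_\ell,\qquad Z=\sum_{\ell\ge0}\tau^\ell M_\ell\otimes M'_\ell.$$
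Define
$$S=Z+nH\otimes H+nQ\otimes Q',\qquad\Gamma=n^{-4}\big(J\otimes J+(1-s)S\big).$$
Every factor in $S$ has zero row sums, so $\Gamma$ has the right marginals.

*Step 1: $\Gamma\ge0$ w.h.p.* Fix $i$ and $j\ne l$, and condition on the data with these indices. For the other indices $k$, the variables $\kappa(t_{ik},t'_{jl})$ are independent, lie in $[0,n\Lambda^{-10}]$, and have mean $p(t'_{jl})\le1$. By Bernstein's inequality, w.h.p. all the row means over $k$ equal $p(t'_{jl})+O(\Lambda^{-4})$. The same holds with the clouds exchanged. By Hoeffding's inequality, the row means of $p(t'_{jl})$ are $1+O(\Lambda^{-4})$.

Now $Z$ is obtained from $\kappa(t_{ik},t'_{jl})$ by applying $\mathcal C$ in both pairs of indices. Also $nQ\otimes Q'$ has entries $O(n^{-3/4})$. So for $i\ne k$ and $j\ne l$,
$$1+S_{ij,kl}=\kappa(t_{ik},t'_{jl})+\big(1-p(t_{ik})\big)+\big(1-p(t'_{jl})\big)+O(\Lambda^{-4}).\tag{15}$$
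On the other entries, $Z$ vanishes and $nH\otimes H\ge-1$. Thus $S\ge-1-s$ entrywise, and $\Gamma\ge0$.

*Step 2: $S\succeq0$ w.h.p.* With high probability, each row has at most $\Lambda$ pairs with $\chi(t_{ik})=0$, and $\max_{i\ne k}|t_{ik}|=O(\sqrt{\Lambda/d})$. Since $\mathcal C(J-I)=0$, we get $\|M_0\|\le2\Lambda$.

Suppose that $\ell\ge1$ and $N_\ell\le n$. By Laplace's formula, the entries deleted by $\chi$ form a matrix of norm $O(\sqrt{N_\ell}\,\Lambda^{3/2}/\sqrt d)$. We have $|\mathbb E\chi g_\ell|\le\mathbb E|(1-\chi)g_\ell|\le n^{-1/2}$. By Hoeffding's inequality, the row means of $G_\ell$ are therefore $O(\sqrt{N_\ell}\,\Lambda/\sqrt n)$, simultaneously for all these $\ell$. As $d\ge\Lambda^8$, the addition formula gives
$$M_\ell=\frac n{\sqrt{N_\ell}}Q_\ell-\sqrt{N_\ell}\,R_\ell,\qquad0\preceq R_\ell\preceq(1+\theta)H.$$
Dropping two positive semidefinite terms, we obtain
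$$M_\ell\otimes M'_\ell\succeq-n(1+\theta)(Q_\ell\otimes H+H\otimes Q'_\ell).\tag{16}$$

We use the matrix Chernoff bound (Tropp, 2012). For independent $N\times N$ matrices with $0\preceq W_i\preceq RI$ and $\sum\mathbb EW_i=I$, it states that
$$\mathbb P\Big(\Big\|\sum W_i\Big\|\ge1+t\Big)\le N\big(e^t/(1+t)^{1+t}\big)^{1/R}.$$
Applied to $W_i=\phi(u_i)\phi(u_i)^\top/n$, it shows that w.h.p. $\|Q\|\le1+\theta$, and $\|Q_\ell\|\le\Lambda^2$ whenever $N_\ell\le n$. By (16), the terms of $Z$ with $\ell>m$ and $N_\ell\le n$ add up to at least $-O(n\Lambda^3\tau^m)H\otimes H$.

Suppose now that $N_\ell>n$, and view $f=\chi g_\ell$ as a kernel on the sphere. The Schur test gives $\|f\|_{\rm op}\le N_\ell^{-1/2}+n^{-1/2}$. Hence
$$b:=\max\{n\|f\|_{\rm op},\ \sqrt n\|f\|_{2,\infty},\ \|f\|_\infty\}\le\sqrt n\,\Lambda\,\tau^{-\ell/4}.$$
In Lemma A.1, distribute $n^{v-1}$ by giving $\sqrt n$ to each opening step and $\sqrt n$ to each closing step. There are at most $T^T$ shapes of closed walks, so $\mathbb E\operatorname{tr}G_\ell^T\le nT^Tb^T$ for even $T$. Taking $T\asymp\Lambda$ gives $\mathbb E\|G_\ell\|^2=O(n\Lambda^4\tau^{-\ell/2})$. These terms of $Z$ thus have total expected norm $O(n\Lambda^5\tau^{m/2})=o(n\theta)$.

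Collecting all degrees, w.h.p.
$$Z\succeq-n\tau(1+\theta)(Q\otimes H+H\otimes Q')-n\theta\,H\otimes H.$$
Expanding $\big((1+\theta)H-Q\big)\otimes\big((1+\theta)H-Q'\big)\succeq0$ turns this into
$$Z\succeq-n\big(\tau(1+\theta)^2+\theta\big)H\otimes H-n\tau\,Q\otimes Q'.$$
Since $\theta=o(s)$, we have $\tau(1+\theta)^2+\theta\le1$. So $S\succeq0$, and $\Gamma$ is feasible.

*Step 3: the cost.* For $i\ne k$ we have $\mathbb E(A_{ik}-g_1(t_{ik}))^2=O(1/d)$, and likewise for $B$. As $\Gamma$ has uniform marginals, it suffices to bound the cost with $g_1(t_{ik})$ and $g_1(t'_{jl})$ as off-diagonal entries.

For $i\ne k$ and $j\ne l$, (15) gives
$$n^4\Gamma_{ij,kl}\le\kappa(t_{ik},t'_{jl})+\big(1-p(t_{ik})\big)+\big(1-p(t'_{jl})\big)+2s.$$
When the four indices are distinct, $t=t_{ik}$ and $t'=t'_{jl}$ are independent, and
$$\mathbb E\,\kappa(t,t')\big(g_1(t)-g_1(t')\big)^2\le2-2\tau\le2s.$$
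By Cauchy–Schwarz, the other three terms contribute $O(n^{-1/2}+s)$.

Entries with both $i=k$ and $j=l$ cost nothing. The remaining entries with a repeated index form a fraction $O(1/n)$ and satisfy $n^4\Gamma_{ij,kl}=O(n\Lambda^{-10})$. Markov's inequality gives $\mathrm{SDP}(A,B)=O_{\mathbb P}(s)$.

*Step 4: the overlap.* Let $\hat\Gamma$ be a minimizer, with Gram vectors $v_{ij}$ and plan $\hat\gamma$. Then
$$\sum_{i,k}\hat\Gamma_{ii,kk}=\Big|\sum_iv_{ii}\Big|^2\ge(\operatorname{tr}\hat\gamma)^2,\qquad\hat\Gamma_{ii,kk}\le n^{-2}.$$
Choose $t_n\to0$ with $t_n^2\sigma^2/s_n\to\infty$. By the conditional law of $E_{ik}$ found in Section A.5, a fraction $o_{\mathbb P}(1)$ of the pairs have $|E_{ik}|\le t_n\sigma$. Therefore
$$\big((\operatorname{tr}\hat\gamma)^2-o_{\mathbb P}(1)\big)\,t_n^2\sigma^2\le\mathrm{SDP}(A,B)=O_{\mathbb P}(s_n),$$
and $\operatorname{tr}\hat\gamma=o_{\mathbb P}(1)$ uniformly over the minimizers. ∎
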